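# Order-Optimal Principal Angle Conditions for the EM Iteration of Noiseless Bayesian Robust Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mitra, Veeraraghavan and Chellappa showed that $l_1$ regression corrects $k$ outliers whenever the principal angle $\theta_{2k}$ between the regressor and outlier subspaces exceeds a fixed constant. A sparse Bayesian method did better in their experiments, and they left its analysis open. We determine, up to absolute constants, the angle that the expectation-maximization (EM) iteration of this method requires. We assume no inlier noise, a flat prior on the $D$ regression parameters, and equal initial variances no smaller than the largest squared outlier. For large $k$, the worst-case threshold for $\cos^2\theta_{2k}$ is of order $k^{-2}+k^{-1}\min\{1,\log(2kD)/D\}$. If the iteration is damped with any step size at most $1/2$ and $D\ge2$, the threshold is of order $k^{-1}+\log(2D)/D$. Hence no fixed angle below $90^\circ$ suffices for either iteration. The sufficient conditions hold for every regressor matrix, and the matching counterexamples are built from two-level designs with center points.**

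***Index Terms*—Expectation-maximization, principal angle, robust regression, sparse Bayesian learning.**

## I. Introduction

In robust regression we observe $y=Xw+s$, where $X$ is a given $N\times D$ matrix with $N>D$ and $s$ has at most $k$ non-zero entries, the outliers. The task is to recover $w$. Since $X$ comes from data, a useful guarantee must be stated for a fixed matrix. Mitra, Veeraraghavan and Chellappa [1] gave such guarantees in terms of $\delta_k=\cos\theta_k$, where $\theta_k$ is the smallest angle between a vector in $\mathrm{span}(X)$ and a $k$-sparse vector. They showed that $\delta_{2k}<1$ suffices for $l_0$ regression and $\delta_{2k}<2/3$ suffices for $l_1$ regression.

The best performer in their experiments was a third method, Bayesian robust regression (BRR) [2], [3], which learns one variance per observation by maximizing the marginal likelihood. They suggested that it may approximate $l_0$ regression more closely than the $l_1$ relaxation does, and proposed its analysis as an open problem. One might therefore expect their guarantee to extend to BRR, perhaps with a better constant.

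We show that it does not extend to the EM iteration of BRR with any constant, and we find the condition that replaces it. Fig. 1 summarizes the results.

| Method | Range of $D$ | Condition on $\delta_{2k}$ |
|---|---|---|
| $l_0$ regression [1] | all | $\delta_{2k}<1$ suffices |
| $l_1$ regression [1] | all | $\delta_{2k}<2/3$ suffices |
| BRR, EM (Theorem II.1) | $D\le\log k$ | threshold $\asymp 1/\sqrt k$ |
| | $\log k\le D\le k\log k$ | threshold $\asymp\sqrt{\log k/(kD)}$ |
| | $D\ge k\log k$ | threshold $\asymp 1/k$ |
| BRR, damped EM (Theorem II.2) | $2\le D\le k\log k$ | threshold $\asymp\sqrt{\log D/D}$ |
| | $D\ge k\log k$ | threshold $\asymp1/\sqrt k$ |

Fig. 1. Conditions for correcting $k$ arbitrary outliers without inlier noise. The BRR thresholds hold up to absolute constants, for large $k$ and the initialization of Section II.

### A. Contributions

In the noiseless setting, with a sufficiently large common initial variance:

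- We give a recovery guarantee for BRR that holds for every step size and can be checked from the leverages of $X$ (Proposition II.1).
- We determine the order of the principal angle threshold of EM in every dimension, for large $k$ (Theorem II.1).
- We do the same for damped EM when $D\ge2$ (Theorem II.2). In the counterexample, $k$ equal outliers make BRR fit all the outliers and none of the inliers.

### B. Prior Work

BRR is an instance of sparse Bayesian learning [4]. Wipf and Rao [5] characterized the global and local optima of the noiseless objective. Later work studied convergence of the algorithms [7] and the behavior of stationary points for large Gaussian systems [8]. The reweighted $l_1$ implementation of Wipf and Nagarajan [6] starts from the $l_1$ solution and inherits its noiseless guarantees. Our lower bounds do not apply to that implementation.

For models with one variance per observation, Ament et al. [9] proved approximation guarantees for a greedy maximization of the marginal likelihood. Timans et al. [10] derived the variance update studied here, together with a sparse prior on $w$, and evaluated it empirically with damping. To our knowledge, no earlier work gives a principal angle condition, sufficient or necessary, for this iteration to reach the true parameter.

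The iteration is a form of iteratively reweighted least squares (IRLS). Global guarantees are known for IRLS schemes whose smoothing rules are designed for that purpose [11], [12], and a counterexample is known for a standard $l_1$ scheme [13]. In BRR the posterior covariance sets the smoothing, separately for each observation. Without outliers, the EM iteration is Tyler's fixed-point iteration [14] up to normalization. Our proof of Proposition II.1 starts from a monotonicity property of that iteration, of the kind used in [14], [15], and bounds the total amount by which outliers can violate it.

### C. Outline of the Paper

Section II defines the iteration, proves the leverage guarantee and states the main theorems. Section III proves the sufficient conditions, Section IV constructs the counterexamples, and Section V discusses their scope.

## II. Robust Regression Based on Sparse Bayesian Learning

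Throughout, $X$ has full column rank and non-zero rows $x_i^T$. (Zero rows carry no information and can be discarded.) We have $y=Xw+s$, and the support $S$ of $s$ has size at most $k$. If the columns of $Q$ form an orthonormal basis of $\mathrm{span}(X)$ and $Q_T$ consists of the rows indexed by $T$, then

$$\delta_k=\max_{|T|\le k}\|Q_T\|. \tag{1}$$

Unmarked norms are Euclidean or spectral. The letters $c,C,k_0$ denote positive absolute constants.

BRR models the $s_i$ as independent $\mathcal N(0,\gamma_i)$ variables. With a flat prior on $w$ and current variances $\gamma_{t,i}$, the posterior of $w$ is $\mathcal N(w_t,\Sigma_t)$, where

$$P_t=\Sigma_t^{-1}=\sum_i\frac{x_ix_i^T}{\gamma_{t,i}},\qquad w_t=\Sigma_t\sum_i\frac{x_iy_i}{\gamma_{t,i}}. \tag{2}$$

Put $r_{t,i}=y_i-x_i^Tw_t$ and $v_{t,i}=x_i^T\Sigma_tx_i$. The posterior mean of $s_i^2$ is $r_{t,i}^2+v_{t,i}$. For a step size $0<\eta\le1$ and $\rho=1-\eta$, the update is

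$$\gamma_{t+1,i}=\rho\,\gamma_{t,i}+\eta\,(r_{t,i}^2+v_{t,i}),\qquad \gamma_{0,i}=\gamma_0>0. \tag{3}$$

The case $\eta=1$ is EM. We call the case $\eta\le1/2$ damped EM.

We write $e_t=w_t-w$ for the error, $q_t=e_t^TP_te_t$, and $h_{t,i}=v_{t,i}/\gamma_{t,i}$ for the weighted leverage. From (2) and the Cauchy–Schwarz inequality,

$$e_t=\Sigma_t\sum_{i\in S}\frac{x_is_i}{\gamma_{t,i}},\qquad r_{t,i}=s_i-x_i^Te_t,\qquad (x_i^Te_t)^2\le q_tv_{t,i},\qquad \frac{x_ix_i^T}{\gamma_{t,i}}\preceq h_{t,i}P_t. \tag{4}$$

### A. Recovery Under a Leverage Condition

**Proposition II.1:** *Let $0<\lambda\le1$ and $\tau=\rho+\eta\lambda$ satisfy $k\lambda\le c_0\sqrt\tau$, where $c_0=1/2000$. Suppose that at some time $t_0$ we have $h_{t_0,i}\le\lambda$ and $\gamma_{t_0,i}\ge s_i^2/4$ for all $i$. Then $\|w_t-w\|=O(\exp(-\eta t/4))$.*

*Proof:* We do not use equality of the initial variances, so we may take $t_0=0$. Note that $\tau\le1$ and $\lambda\le c_0$. Define

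$$\lambda_t=\max\{\lambda,\max_ih_{t,i}\},\qquad z_{t,i}=\frac{|s_i|\sqrt{v_{t,i}}}{\gamma_{t,i}},\qquad \xi_t=\sqrt{\frac{2\lambda}{\tau}}\sum_{i\in S}z_{t,i}.$$

By (4) and the triangle inequality, $\sqrt{q_t}\le\sum_{i\in S}z_{t,i}$, so $2\lambda q_t\le\tau\xi_t^2$. We prove by induction that

$$\lambda_t\le2\lambda\quad\text{and}\quad\gamma_{t,i}\ge s_i^2/4\ \text{ for all } i. \tag{5}$$

Assume (5) up to time $t$. Then $z_{t,i}^2=h_{t,i}s_i^2/\gamma_{t,i}\le8\lambda$, and hence $\xi_t\le4k\lambda/\sqrt\tau\le4c_0$.

*The variances of the outliers stay large.* We have $\gamma_{t+1,i}\ge\rho\gamma_{t,i}+\eta v_{t,i}\ge\tau v_{t,i}/(2\lambda)$. Thus $(x_i^Te_t)^2\le\xi_t^2\gamma_{t+1,i}\le\gamma_{t+1,i}$. If $\gamma_{t+1,i}<s_i^2/4$, it follows that $r_{t,i}^2\ge s_i^2/4$. Then (3) and (5) give $\gamma_{t+1,i}\ge s_i^2/4$, a contradiction.

*The covariance contracts.* Let $\varepsilon_i=2\eta s_i^2/(\tau\gamma_{t,i})$. From $r_{t,i}^2\le2s_i^2+2q_tv_{t,i}$ we get

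$$\frac{\gamma_{t+1,i}}{\gamma_{t,i}}\le(\rho+\eta\lambda_t)(1+2\eta\xi_t^2)(1+\varepsilon_i). \tag{6}$$

Moreover,

$$h_{t,i}\min\{1,\varepsilon_i\}\le\min\{2\lambda,\,2\eta z_{t,i}^2/\tau\}\le8\eta z_{t,i}\sqrt{2\lambda/\tau}. \tag{7}$$

For $\eta\ge1/2$, the last step bounds the minimum by the geometric mean. For $\eta\le1/2$, it uses $z_{t,i}^2\le8\lambda$ and $\tau\ge1/2$.

Since $1/(1+\varepsilon_i)\ge1-\min\{1,\varepsilon_i\}$, inequalities (4), (6) and (7) give

$$P_{t+1}\succeq\frac{1-8\eta\xi_t}{(\rho+\eta\lambda_t)(1+2\eta\xi_t^2)}P_t.$$

Consequently,

$$\Sigma_{t+1}\preceq(\rho+\eta\lambda_t)\exp(20\eta\xi_t)\,\Sigma_t\preceq\exp(-\eta/2)\,\Sigma_t. \tag{8}$$

Also $\gamma_{t+1,i}\ge(\rho+\eta h_{t,i})\gamma_{t,i}$, and $h/(\rho+\eta h)$ is non-decreasing in $h$. The first inequality in (8) therefore yields

$$\lambda_{t+1}\le\lambda_t\exp(20\eta\xi_t). \tag{9}$$

*Each outlier has bounded total influence.* Fix $i\in S$ and put $\alpha_j=|s_i|/\sqrt{v_{j,i}}$ for $j\le t$. By (8), $\alpha_j$ grows by a factor of at least $\exp(\eta/4)$ per step. By (5), $z_{j,i}\le\min\{2\lambda\alpha_j,4/\alpha_j\}$. Splitting the sum at $\alpha_j=\sqrt{2/\lambda}$ gives two geometric series, so

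$$\sum_{j\le t}z_{j,i}\le\frac{2\sqrt{8\lambda}}{1-\exp(-\eta/4)}\le\frac{10\sqrt{8\lambda}}{\eta}.$$

Thus $\eta\sum_{j\le t}\xi_j\le40c_0$, and (9) gives $\lambda_{t+1}\le\lambda\exp(800c_0)\le2\lambda$. This completes the induction.

Finally, $q_t\le8k^2\lambda$, and (8) gives $e_t^TP_0e_t\le\exp(-\eta t/2)\,q_t$. ∎

At time zero the largest leverage is $\delta_1^2$. So if $\gamma_0\ge\|s\|_\infty^2$, then EM succeeds when $\delta_1\le c_0/k$, and damped EM succeeds when $\delta_1^2\le c_0/(2k)$. These conditions can be checked from one QR decomposition.

### B. The Principal Angle Thresholds

For $n\ge k$ define

$$\Psi(n)=\frac1n+\frac kn\min\Big\{1,\frac{\log(2nD/k)}{D}\Big\}. \tag{10}$$

In particular,

$$\Psi(k^2)=\frac1{k^2}+\frac1k\min\Big\{1,\frac{\log(2kD)}D\Big\},\qquad\Psi(k)=\frac1k+\frac{\log(2D)}D.$$

**Theorem II.1 (EM):** *Let $\eta=1$.*

*(a) If $\delta_k^2\le c\,\Psi(k^2)$, then $w_t\to w$ geometrically for every $w$, every $k$-sparse $s$ and every $\gamma_0\ge\|s\|_\infty^2$.*

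*(b) For all $k\ge k_0$ and $D\ge1$ there is a matrix $X$ with entries in $\{0,\pm1\}$ and $\delta_{2k}^2\le C\,\Psi(k^2)$ that has the following property. For every $w$ and every $\gamma_0>0$, some $k$-sparse $s$ with $\|s\|_\infty^2\le\gamma_0$ gives $\liminf_t\|w_t-w\|>0$. This remains true if $\gamma_0$ is any continuous positive function of $y$.*

**Theorem II.2 (Damped EM):**

*(a) Let $0<\eta\le1/2$. If $\delta_k^2\le c\,\Psi(k)$, then $w_t\to w$ geometrically for every $w$, every $k$-sparse $s$ and every $\gamma_0\ge\|s\|_\infty^2$.*

*(b) For all $k\ge k_0$ and $D\ge2$ there are a matrix $X$ with entries in $\{0,\pm1\}$ and $\delta_{2k}^2\le C\,\Psi(k)$, and a $k$-sparse $s\in\{0,1\}^N$, that have the following property. For every $w$, every $0<\eta\le1$ and every $\gamma_0$ that is sufficiently large in terms of $X$ and $\eta$, we have $w_t\to w+(1,0,\dots,0)^T$.*

Since $\delta_k\le\delta_{2k}$, the two parts of each theorem match whichever of these quantities is used. When $k$ is large, and in Theorem II.2 also $D$, the counterexamples have $\delta_{2k}<2/3$. By [1, Fact II.1], $l_1$ regression then corrects every $k$-sparse $s$ on the same matrices.

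## III. Proof of the Sufficient Conditions

The angle conditions allow some rows to have leverage too large for Proposition II.1. We show that these rows carry a small part of every direction, and that the iteration lowers their leverage before the outliers can exploit it.

A change of basis for $w$ leaves (3) unchanged, so in this section we take $X=Q$. By rescaling $y$ we also take $\gamma_0=1$ and $\|s\|_\infty\le1$. Write $\delta=\delta_k$ and $c_1=c_0^2/2$.

**Lemma III.1:** *Let $n\ge k$, $\lambda=c_1/n$ and $B=\{i:\|x_i\|^2>\lambda\}$. If $\delta^2\le c\,\Psi(n)$ with $c$ small enough, then $\|X_B\|^2\le1/4$.*

*Proof:* We need a standard bound for spherical caps. There is an absolute $c_2>0$ such that, for $u$ uniform on the unit sphere of $\mathbb R^D$ and $M\ge2$,

$$\Pr\big[u_1^2\ge c_2\min\{1,(\log M)/D\}\big]\ge1/M. \tag{11}$$

To see this, write $u=g/\|g\|$ with $g$ standard Gaussian, and let $a=\min\{D,\log M\}\ge\log2$. For a small absolute $c'\le1$, the event $g_1^2\ge c'a$ has probability at least $\frac43\exp(-a)$. Independently, $\sum_{j\ge2}g_j^2\le4D$ with probability at least $3/4$. When both occur, $u_1^2\ge c'a/(5D)$.

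Now put $\zeta=2nD/k$ and $L=\min\{1,(\log\zeta)/D\}$, so that $\Psi(n)=(1+kL)/n$. If $kL\le1$, then $\delta^2\le2c/n\le\lambda$ and $B$ is empty. Otherwise

$$\delta^2\le\frac{2ckL}{n}\le\frac{4c\log\zeta}{\zeta}\le\frac{4c}{\sqrt\zeta}. \tag{12}$$

Suppose that $\|X_B\|^2>1/4$. Splitting $B$ into sets of size at most $k$ gives $\lceil|B|/k\rceil\delta^2>1/4$. For small $c$, (12) then gives $|B|\ge Mk$ with $M=2\sqrt\zeta$.

By (11), the expected number of $i\in B$ with $(x_i^Tu)^2\ge c_2\lambda L/2$ is at least $k$. Some $u$ therefore has $k$ such rows, and $\delta^2\ge c_1c_2kL/(2n)$. This contradicts (12) when $c<c_1c_2/4$. ∎

Since $\Psi(n)\le2k/n$, we may also assume $\delta^2\le k/(8n)\le1/8$. The lemma then gives

$$\sum_{i\notin B\cup S}x_ix_i^T\succeq\tfrac58I. \tag{13}$$

*Proof of Theorem II.1(a):* Take $n=k^2$. We have $P_0=I$ and $q_0=\|X^Ts\|^2\le k\delta^2\le1/8$. For $i\notin B\cup S$, (4) gives $\gamma_{1,i}\le(1+q_0)\|x_i\|^2\le9\lambda/8$. By (13), $\Sigma_1\preceq2\lambda I$.

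Every row has $\gamma_{1,i}\ge\|x_i\|^2$, and hence $h_{1,i}\le2\lambda$. Also $s_i^2\le2r_{0,i}^2+2q_0v_{0,i}\le2\gamma_{1,i}$. Since $k\sqrt{2\lambda}=c_0$, Proposition II.1 applies at time 1 with $2\lambda$ in place of $\lambda$. ∎

*Proof of Theorem II.2(a):* Take $n=k$, so that $\lambda=c_1/k$. Let $T=\lfloor1/(20\eta\lambda)\rfloor$, and note that $\eta T\ge1/(40\lambda)\ge3k$.

We rescale the iteration. Put $g_{t,i}=\rho^{-t}\gamma_{t,i}$ and $M_t=\sum_ix_ix_i^T/g_{t,i}$. Let $\tilde e_t,\tilde r_{t,i},\tilde s_{t,i}$ be $e_t,r_{t,i},s_i$ multiplied by $\rho^{-t/2}$. Then

$$g_{t+1,i}=g_{t,i}+\frac\eta\rho\big(\tilde r_{t,i}^2+x_i^TM_t^{-1}x_i\big),\qquad \tilde e_t=M_t^{-1}\sum_{i\in S}\frac{x_i\tilde s_{t,i}}{g_{t,i}}. \tag{14}$$

In particular $g_{t,i}\ge1$ and $M_t\preceq I$.

We claim that $M_t\succeq I/2$ for $t\le T$. Suppose this holds up to time $t$. We have $\tilde s_{j+1,i}^2\le4\tilde r_{j,i}^2+4(x_i^T\tilde e_j)^2$. Hence, for $j<t$,

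$$\|\tilde e_{j+1}\|^2\le4\delta^2\sum_{i\in S}\frac{\tilde s_{j+1,i}^2}{g_{j+1,i}^2}\le16\delta^2\sum_{i\in S}\frac{\tilde r_{j,i}^2}{g_{j+1,i}^2}+16\delta^4\|\tilde e_j\|^2.$$

By (14), $\eta\tilde r_{j,i}^2/g_{j+1,i}^2\le1/g_{j,i}-1/g_{j+1,i}$, and these differences sum over $j$ to at most 1. Put $E_t=\eta\sum_{j\le t}\|\tilde e_j\|^2$. Using $\|\tilde e_0\|^2\le k\delta^2$ and $\delta^2\le1/8$, we obtain $E_t\le k/16+2k+E_t/4$. Thus

$$E_t\le3k\le\eta T. \tag{15}$$

If $t<T$ and $i\notin B\cup S$, then (14) gives

$$g_{t+1,i}\le1+2\lambda(E_t+2\eta T)\le1+6c_1+\tfrac15\le\tfrac54.$$

By (13), $M_{t+1}\succeq I/2$. This proves the claim, and with it (15) for all $t\le T$.

At time $T$, every row has $g_{T,i}\ge\eta T\|x_i\|^2$, so $h_{T,i}\le2/(\eta T)\le80\lambda$. Further, by (14) and (15),

$$\tilde s_{T,i}^2=s_i^2+\frac\eta\rho\sum_{j<T}\tilde s_{j,i}^2\le1+\frac{2\eta}\rho\sum_{j<T}\big(\tilde r_{j,i}^2+\|x_i\|^2\|\tilde e_j\|^2\big)\le2g_{T,i}.$$

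That is, $\gamma_{T,i}\ge s_i^2/2$. Since $80k\lambda\le c_0/2$ and $\rho\ge1/2$, Proposition II.1 applies at time $T$ with $80\lambda$ in place of $\lambda$. ∎

## IV. Construction of the Counterexamples

### A. Two-Level Designs With Center Points

Let $K=\lfloor n(D-1)/16\rfloor$, and let $F$ be a $K\times(D-1)$ sign matrix with rows $f_j^T$. The matrix $X$ has $n$ *center rows* $(1,0,\dots,0)$ and $2K$ *corner rows* $(1,\pm f_j^T)$. Thus $N=n+2K\le nD$. When $D=1$ there are no corner rows.

**Lemma IV.1:** *If $n\ge k$ and $n$ exceeds an absolute constant, then $F$ can be chosen so that $X$ has full column rank, $\delta_{2k}^2\le C\,\Psi(n)$, and $f_j^T(2F^TF)^{-1}f_j\ge4/n$ for all $j$.*

*Proof:* For $D=1$ we have $\delta_{2k}^2\le2k/n\le C\Psi(n)$. For $D\ge2$, choose the signs independently and uniformly.

We use the following bound [16, Theorem 4.6.1]. For an $m\times d$ random sign matrix $A$, with probability at least $1-2\exp(-a^2)$, every unit vector $u$ satisfies $\big|\|Au\|-\sqrt m\big|\le C(\sqrt d+a)$. Apply it to $F$ and, with a union bound, to its submatrices with $\min\{2k,K\}$ rows. With positive probability,

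$$\tfrac K2I\preceq F^TF\preceq2KI,\qquad\max_{|T|\le2k}\|F_T\|^2\le C\big(D+k\log(2nD/k)\big).$$

Then $f_j^T(2F^TF)^{-1}f_j\ge(D-1)/(4K)\ge4/n$. Also $X^TX=\mathrm{diag}(N,2F^TF)\succeq KI$ and $K\ge nD/64$. For $|T|\le2k$,

$$\|X_T\|^2\le\min\Big\{2kD,\ 2k+2\max_{|T'|\le2k}\|F_{T'}\|^2\Big\}.$$

Dividing by $K$ bounds $\delta_{2k}^2$ as claimed. ∎

All outliers will lie on center rows. By induction, the two rows of each corner pair have equal variances, $\Sigma_t$ is block diagonal, and only the first coordinate of the error is non-zero. In this section $e_t$ denotes that coordinate, and $V_t=(\Sigma_t)_{11}$.

Number the center rows $1,\dots,n$, and let $p_t$ be the sum of $1/\gamma_{t,i}$ over the corner rows. Then

$$\frac1{V_t}=p_t+\sum_{i\le n}\frac1{\gamma_{t,i}},\qquad e_t=V_t\sum_{i\le n}\frac{s_i}{\gamma_{t,i}}. \tag{16}$$

A center row has residual $s_i-e_t$ and $v_{t,i}=V_t$. A corner row has residual $-e_t$ and $v_{t,i}\ge V_t$.

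Let $b_t$ be the smallest variance of a corner row. The lower block of $\Sigma_t$ dominates $b_t(2F^TF)^{-1}$, so Lemma IV.1 gives

$$p_t\le N/b_t,\qquad b_{t+1}\ge(\rho+4\eta/n)\,b_t,\qquad b_{t+1}\ge\rho b_t+\eta e_t^2. \tag{17}$$

For $D=1$ we simply have $p_t=0$.

Both counterexamples use the same effect. While the residuals are small compared with $\sqrt{V_t}$, the center variances shrink faster than the corner variances. The iteration therefore comes to estimate the intercept from the center rows alone, however many corner rows there are.

### B. Equal Outliers

*Proof of Theorem II.2(b):* Take $n=k$ and $s_i=1$ on every center row. Let $a_t$ be the common variance of these rows. By (16), $V_t\le a_t/k$ and $1-e_t=p_tV_t\in[0,1]$. Whenever

$$(1-e_t)^2\le V_t, \tag{18}$$

we have $a_{t+1}\le(\rho+2\eta/k)a_t$. By (17), the ratio $a_t/b_t$ is then multiplied by at most $\beta=(\rho+2\eta/k)/(\rho+4\eta/k)<1$.

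Choose $T$ with $\beta^T\le1/(4N^2)$. Every variance at time $t+1$ is at least $\eta V_t$, so $V_t\ge(\eta/N)^t\gamma_0/N$. If $\gamma_0\ge N(N/\eta)^T$, then $V_t\ge1$ for $t\le T$, and (18) holds at those times. Since $b_T\ge V_T$, at time $t=T$ we have

$$b_t\ge\tfrac14,\qquad a_t/b_t\le1/(4N^2). \tag{19}$$

Condition (19) implies $p_t^2V_t\le N^2a_t/b_t^2\le1$, which is (18). It also implies $1-e_t\le Na_t/b_t\le1/2$, so $b_{t+1}\ge1/4$ by (17). Hence (19) persists, $a_t/b_t\to0$, and $e_t\to1$. ∎

### C. Outliers Placed Along the Trajectory

For undamped EM, corrupting $O(\sqrt n+\log N)$ center rows is enough. One group of outliers displaces the estimate. Each later group sits exactly at a later iterate, where it has zero residual and receives a large weight. Since the iterates depend on all the outliers, we choose the values by a fixed-point argument.

*Proof of Theorem II.1(b):* We may assume $D\le k^2$. For larger $D$, take the matrix for $k^2$ columns and give each extra coordinate $k^3$ rows equal to its standard basis vector. The iteration decouples across the blocks, and $\delta_{2k}^2\le C/k^2$.

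Take $n=\lfloor(k/5000)^2\rfloor$ and $J=\lceil\log_2N\rceil$. Then $\Psi(n)\le C\Psi(k^2)$ and $N\le k^4$. Choose disjoint sets $S_0,\dots,S_J$ of center rows with sizes

$$m_j=\lceil128\sqrt n\,16^{-j}\rceil+2048\quad(j<J),\qquad m_J=16m,\quad\text{where } m=\sum_{j<J}m_j.$$

For $k\ge k_0$ their total size is $17m\le17(137\sqrt n+2049J)\le k\le n$. Given $(u_0,\dots,u_J)\in[0,1]^{J+1}$, set $s_i=u_j$ on $S_j$ and $s_i=0$ elsewhere.

*1) Choice of the values.* On this cube $\gamma_0$ is continuous and positive, hence bounded. Fix $T$ so large that $2^T\ge n^J$ and $(2/n)^T\gamma_0\le1$ throughout the cube. Put $U=\min\{1,V_0,\dots,V_T\}$. The map

$$(u_0,\dots,u_J)\mapsto\big(\sqrt U,\ \min\{e_{T+1},\sqrt U\},\ \dots,\ \min\{e_{T+J},\sqrt U\}\big)$$

is continuous and sends the cube into itself. By Brouwer's theorem it has a fixed point, which defines $s$.

All $s_i$ lie in $[0,\sqrt U]$. By (16), so does every $e_t$. Hence $u_0=\sqrt U$ and $u_j=e_{T+j}$ for $j\ge1$.

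For $t\le T$, each center row has $\gamma_{t+1,i}\le U+V_t\le2V_t$, so $V_{t+1}\le2V_t/n$. Since $V_0=\gamma_0/N$, it follows that $U=V_T\le(2/n)^T\gamma_0/N$. In particular $\|s\|_\infty^2\le\gamma_0$. By (17), $p_t\le N(n/4)^t/\gamma_0$. Therefore

$$p_t\le1/U\qquad(t\le T+J). \tag{20}$$

*2) The error outgrows the posterior standard deviation.* Put $A_j=e_{T+j}^2/V_{T+j}$. By (16), $A_j=V_{T+j}\big(\sum_is_i/\gamma_{T+j,i}\big)^2$. We show that $A_j\ge256^j$ for $1\le j\le J$.

At time $T+1$ the center variances lie in $[U,2U]$. So $\sum_is_i/\gamma_{T+1,i}\ge m_0/(2\sqrt U)$, and $V_{T+1}\ge U/(2n)$ by (20). Thus $A_1\ge m_0^2/(8n)\ge256$.

Now let $1\le j<J$ and $t=T+j$, and assume $A_j\ge256^j$. Define

$$W=e_t^2\sum_{i:\,s_i\ge e_t/2}\frac1{\gamma_{t+1,i}}.$$

The rows of $S_j$ have $\gamma_{t+1,i}=V_t$, so $W\ge m_jA_j$. Each center row with $s_i<e_t/2$ has weight at most $4/e_t^2$, and $p_{t+1}\le1/U\le1/e_t^2$. Hence $V_{t+1}\ge e_t^2/(W+5n)$. Also $\sum_is_i/\gamma_{t+1,i}\ge W/(2e_t)$. It follows that

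$$A_{j+1}\ge\frac{W^2}{4(W+5n)}\ge\min\Big\{\frac W8,\frac{W^2}{40n}\Big\}\ge256^{j+1},$$

where the last step uses $m_j\ge2048$ and $m_j\ge128\sqrt n\,16^{-j}$.

*3) The iterates are trapped.* Let $u=u_J>0$ and $d_l=8^{-l}u/N$ for $0\le l\le J$. The $J+1$ intervals $(d_l/4,2d_l]$ are disjoint, so one of them contains none of the $J$ numbers $|u_j-u|$, $j<J$. Call its parameter $d$. Since $2^J\ge N$, we have $d\ge16^{-J}u\ge\sqrt{V_{T+J}}$. Thus

$$|e_t-u|\le d,\qquad V_t\le d^2 \tag{21}$$

holds at $t=T+J$.

Assume (21) at time $t$. The rows of $S_J$ have $\gamma_{t+1,i}\le2d^2$, so $V_{t+1}\le2d^2/m_J\le d^2$. Next write

$$e_{t+1}-u=V_{t+1}\sum_{i=1}^N\frac{s_i-u}{\gamma_{t+1,i}}$$

and divide the rows into three classes.

- Outliers with $|s_i-u|\le d/4$ contribute at most $d/4$ in total to $|e_{t+1}-u|$.
- The other outliers number at most $m$ and have $|s_i-u|>2d$. Their residuals are at least $|s_i-u|/2$ in magnitude, so each summand is at most $2/d$ in magnitude.
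- Uncorrupted rows have residuals of magnitude at least $u/2$, so each summand is at most $4/u$ in magnitude.

Using $d\le u/N$ and $m_J=16m$, we get

$$|e_{t+1}-u|\le\frac d4+\frac{2d^2}{m_J}\Big(\frac{2m}d+\frac{4N}u\Big)\le\frac d2+\frac{8d}{m_J}\le0.6\,d. \tag{22}$$

So (21) persists, and $e_t\ge u/2$ for all $t\ge T+J$. ∎

**Remark IV.1:** The same $s$ defeats EM when the model includes a sufficiently small fixed inlier variance $\sigma^2>0$. The weights are then $1/(\gamma_i+\sigma^2)$, and the update is $\gamma_i\leftarrow\phi_i^2(r_i^2+v_i)+\phi_i\sigma^2$ with $\phi_i=\gamma_i/(\gamma_i+\sigma^2)$.

By continuity, for small $\sigma\le d/20$, condition (21) holds at time $T+J+1$ and all $\gamma_i\ge99\sigma^2$ at that time. Rows in the last two classes have $|r_i|\ge d$. Their next variances are therefore at least $0.98\,r_i^2\ge99\sigma^2$, so this bound persists for them. Rows of $S_J$ have next total variance at most $2d^2+2\sigma^2$. The bounds on $V_{t+1}$ and in (22) grow by a factor of at most $1.1$, so (21) still persists.

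## V. Discussion

We determined, up to absolute constants, how far the principal angle guarantee of [1] extends to the EM and damped EM iterations of noiseless BRR. In high dimension, EM needs $\cos\theta_{2k}=O(1/k)$ and damped EM needs $\cos\theta_{2k}=O(1/\sqrt k)$, whereas a constant suffices for $l_1$ regression. The loss has two sources. Both iterations can shift the estimation of a parameter onto a small set of low-leverage rows. Undamped EM also shrinks the variances so quickly that roughly the square root of that number of outliers can capture it.

These are worst-case results, and they do not conflict with the experiments of [1], where the outliers are random. Both counterexamples use outliers that are very small compared with $\sqrt{\gamma_0}$, and those of Theorem II.1(b) are tuned to the initialization. We have not optimized the constants or determined the threshold uniformly for $1/2<\eta<1$. An error bound for BRR under dense inlier noise, analogous to [1, Theorem II.1], also remains open.
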